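# EARLIEST ARRIVAL EVACUATION FROM ONE SOURCE TO r PRIORITIZED DESTINATIONS OF SUFFICIENT CAPACITY: THE OPTIMAL DELAY FACTOR IS 2 − 1/r

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic earliest arrival flow serves a prioritized list of destinations optimally for all time horizons at once. Such a flow can fail to exist even on a path, so we ask how much delay must be accepted. Consider any network with one source of unlimited supply and $r\ge2$ prioritized destinations of sufficient capacity. We show that one fractional flow brings to the first $i$ destinations, by time $(2-1/r)t$, as many evacuees as any flow can bring there by time $t$, for all $i$ and $t$. No smaller factor holds for all networks. We also determine the exact factor when only a given fraction of the optimum is required. The proof reduces every network to stars with uniform path lengths. The factor $2-1/r$ remains exact when some destinations share the lowest priority and have finite capacities. In particular, it is the optimal time approximation factor for earliest arrival transshipments with one source and $r$ sinks. For positive integer transit times and a given horizon, the factor 2 is attained in polynomial time.

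**Keywords:** Earliest arrival flows, Lexicographically maximum flows, Uniform path length network, Evacuation planning problem

**AMS Subject Classification:** 90B10, 90B20, 90C35

## 1. Introduction

In an evacuation, some shelters are preferable to others, and the time available is rarely known in advance. These two facts pull a plan in different directions. If time is short, evacuees should stop at a nearby shelter even when its priority is low. If time is plentiful, the same evacuees should continue to a better one. A planner who must commit to one plan needs to know how close it can come to the best plan for every deadline.

Maximum dynamic flows were introduced by Ford and Fulkerson [5]. Earliest arrival flows, which are maximum for all horizons simultaneously, exist when there is a single sink [2, 6, 14]. With several capacitated sinks they need not exist; see [17] for zero transit times, [15] for the complexity of deciding existence, and [12] for a model that relaxes the sink capacities. Groß, Kappmeier, Schmidt and Schmidt [8] studied approximation in value and in time for several sinks. They proved that half of the optimal value can be attained at all times, and that this is best possible in general. For approximation in time with one source and capacitated sinks, the best general guarantee that we know of is 4. It comes from running optimal flows for doubling horizons one after another, an idea of Baumann and Köhler [1]; see also [8].

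Lexicographically maximum flows go back to Minieka [14] and Megiddo [13]. Bhandari and Khadka [3] studied the lexicographic maximum dynamic flow (LexMDF) problem on uniform path length (UPL) networks. For terminals of sufficient capacity, they also considered the lexicographic earliest arrival flow (LexEAF), which must meet the LexMDF objective at every time step. Their Theorem 4.1 asserts that such a flow exists on every two terminal series parallel UPL (UPL-TTSP) network. Under this definition the assertion needs a further hypothesis, as Example 2.1 below shows.

This raises a question that appears not to have been studied: by what factor must time be stretched so that one flow matches every LexMDF at every priority level? We prove that, for one source and $r$ terminals of sufficient capacity, the worst-case factor over all networks is exactly $2-1/r$. We also find the whole trade-off between delay and flow value. The main tool is a comparison result: among all networks with given LexMDF values there is a worst one, and it is a union of UPL stars. By treating the dual prices of sink capacities as priorities, we then improve the factor 4 above to the optimal value $2-1/r$. Our lower bounds use a staircase instance of the kind that gives the asymptotic factor 2 in [8]. The main contribution is the matching upper bounds.

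Section 2 describes the model, and Section 3 determines the trade-off. Capacitated terminals and a polynomial time algorithm are treated in Section 4. Section 5 gives an explicit algorithm and an existence criterion for UPL networks. Section 6 concludes the paper.

## 2. Model discussion

A network $N$ consists of a finite directed graph $(V,A)$, capacities $u:A\to\mathbb N$, transit times $\tau:A\to\mathbb N_0$, a source $s$, and terminals $S=\{v_1,\dots,v_r\}\subseteq V\setminus\{s\}$, where $r\ge2$. The terminals are prioritized as $v_1\succ\dots\succ v_r$. The source has unlimited supply and no entering arcs. Except in Section 4, terminals have sufficient, that is, unlimited, capacity. We write $z^+=\max\{z,0\}$.

Time is continuous. A *flow* consists of measurable rates $f_a:\mathbb R\to[0,u(a)]$, $a\in A$, that vanish at negative times. For almost all $\theta$, the net inflow

$$\sum_{a\in\delta^-(v)}f_a(\theta-\tau(a))-\sum_{a\in\delta^+(v)}f_a(\theta)$$

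must be zero at $v\notin S\cup\{s\}$ and nonnegative at $v\in S$. Its integral over $[0,t]$ at $v_j$ is the amount $E_j(t)$ admitted there by time $t$. Put

$$F_i(t)=E_1(t)+\dots+E_i(t),\qquad M_i(t)=\max_f F_i(t),\qquad F_0=M_0=0 .$$

For fixed $t$, one flow attains all of $M_1(t),\dots,M_r(t)$ [13, 14], and such flows are the LexMDFs for horizon $t$. For $\alpha\ge1$ and $0<\beta\le1$, we call a flow an *$(\alpha,\beta)$-LexEAF* if

$$F_i(\alpha t)\ge\beta M_i(t)\qquad\text{for all } i \text{ and all } t\ge0. \tag{1}$$

A $(1,1)$-LexEAF is a LexEAF. Condition (1) gives the same guarantee for every nonnegative weighting of the terminals that respects the priorities. A merely lexicographic comparison would be too weak, since any surplus at $v_1$ would excuse neglecting all other terminals.

**Example 2.1.** Take the path $s\to v_2\to v_1$ with unit capacities and transit times 1 and 2, in the discrete model of [3]. The lexicographic optimum is $(0,2)$ at time 2 and $(1,2)$ at time 3. The first vector requires the unit that starts at time 0 to be at $v_2$ at time 2. The second requires it to leave $v_2$ at time 1. Hence this UPL-TTSP network has no LexEAF.

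We use three standard facts.

**Time expansion.** Let $1/\delta$ be a positive integer and $H$ a multiple of $\delta$. Static flows in the time-expanded network with step $\delta$ and horizon $H$ correspond to flows that are constant on each step and finish by time $H$. Averaging any flow over the steps, and deleting what is not admitted by time $H$, gives such a flow. This preserves every $E_j$ at the multiples of $\delta$ up to $H$ [4]. In particular, our upper bounds carry over to fractional flows in discrete time, with $\lceil\alpha t\rceil$ steps in place of $t$ steps.

**Deadlines.** For a feasible static flow $x$ from $s$ to $S$, let $x_j\ge0$ be the amount absorbed at $v_j$, let $|x|=\sum_jx_j$, and let $\tau(x)=\sum_a\tau(a)x(a)$. For $p\in\mathbb R^r$ put

$$o(p)=\max_x\Big\{\sum_jp_jx_j-\tau(x)\Big\}. \tag{2}$$

For $p\ge0$ we have $o(p)=\max_f\sum_jE_j(p_j)$. This is the theorem of Ford and Fulkerson [5] (see [18, Theorem 3.2]) for a horizon $H\ge\max_jp_j$, applied after joining each $v_j$ to a new sink by an arc of transit time $H-p_j$. In the same way,

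$$M_i(t)=\max\{t|y|-\tau(y):\ y\text{ a feasible static flow},\ y_j=0\text{ for }j>i\}. \tag{3}$$

We use (3) also for $t<0$, where it gives 0. Thus $M_i$ is convex and piecewise linear with finitely many pieces. By the successive shortest path algorithm, its slopes and breakpoints are integers. Let $g_i$ be its right derivative. Unless $t$ is a breakpoint, every optimal $y$ in (3) has $|y|=g_i(t)$.

**Compactness.** The flows form a weak-\* compact subset of $(L^\infty)^A$, and each $E_j(\theta)$ is continuous on this set. Suppose that we prescribe lower bounds on the $F_i$ and upper bounds on the $E_j$, all continuous in time. If they can be met at each finite set of rational times, then one flow meets them at all times.

## 3. Solution to approximate LexEAF problem on general network

For $0<\beta\le1$ define

$$\alpha_r(\beta)=\frac{\beta\,(n+r)(n+r-1)}{n(n+1)+\beta\,r(r-1)},\qquad n=\lfloor r\beta\rfloor. \tag{4}$$

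In particular, $\alpha_r(m/r)=1+(m-1)/r$ for $m=1,\dots,r$. Our goal is to show that $\alpha_r(\beta)$ is the optimal delay factor.

The idea is to replace $N$ by a union of stars with the same functions $M_i$, to solve the problem on each star, and to transfer the solution back. The replacement rests on a standard exchange argument (compare [7]).

**Lemma 3.1.** *Let $x$ be optimal in (2) and $y$ optimal in (3). If $p_j>t$ for all $j\le i$, then $|x|\ge|y|$. Moreover, $g_1\le g_2\le\dots\le g_r$.*

*Proof.* Join every terminal to a new vertex $z$ by an uncapacitated arc of transit time 0, and regard $x$ and $y$ as $s$–$z$ flows. Suppose $|y|>|x|$. Then there is a simple $s$–$z$ path $P$ with $y>x$ on its forward arcs and $y<x$ on its backward arcs. Its last arc is some $(v_j,z)$ with $y_j>x_j\ge0$, so $j\le i$.

Let $\tau(P)$ be the length of $P$, with backward arcs counted negatively. A small amount can be added to $x$ along $P$, so optimality of $x$ gives $p_j\le\tau(P)$. A small amount can be removed from $y$ along $P$, so optimality of $y$ gives $t\ge\tau(P)$. This contradicts $p_j>t$.

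Now apply the first assertion with terminal set $\{v_1,\dots,v_{i+1}\}$ and all $p_j$ equal to some $t'>t$. It gives $g_i(t)\le g_{i+1}(t')$ away from breakpoints. Right continuity yields $g_i\le g_{i+1}$. ∎

### 3.1. Construction of comparison network $N^*$

A *star* with lengths $\infty\ge\ell_1\ge\dots\ge\ell_r\ge0$, where $\ell_r<\infty$, has an arc $(s,w)$ of transit time 0. It also has an arc $(w,v_j)$ of transit time $\ell_j$ whenever $\ell_j<\infty$. All capacities are 1. A star is a UPL network, and its optimal values are $(t-\ell_i)^+$. Since all flow passes through $(s,w)$, every flow on it satisfies

$$\sum_jE_j(p_j)\le\max_j\,(p_j-\ell_j)^+\qquad\text{for all }p\ge0. \tag{5}$$

Given $N$, define for $0\le\kappa<\max_t g_r(t)$

$$\ell_i(\kappa)=\inf\{t:\ g_i(t)>\kappa\},\qquad \inf\emptyset=\infty .$$

Then $g_i(t)>\kappa$ if and only if $t\ge\ell_i(\kappa)$. By Lemma 3.1, $\ell_1(\kappa)\ge\dots\ge\ell_r(\kappa)$. The range of $\kappa$ splits into finitely many intervals on which this vector is constant. Let the $\nu$-th interval have length $\omega_\nu$ and vector $\ell^\nu$.

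For each $\nu$, take the star with lengths $\ell^\nu$ and multiply its capacities by $\omega_\nu$. The *comparison network* $N^*$ is the union of these stars, which share only $s$ and the terminals. It has the same optimal values as $N$, because

$$M_i(t)=\int_0^tg_i(\theta)\,d\theta=\sum_\nu\omega_\nu\,(t-\ell_i^\nu)^+. \tag{6}$$

### 3.2. Averaged schedules on a star

First suppose that all lengths of the star are finite, and put $\Delta_j=\ell_{j-1}-\ell_j$ for $2\le j\le r$. A vector $c\in\mathbb N_0^r$ defines the following *schedule*. Starting at time 0, send flow at rate 1 to $v_r$ for $c_r\Delta_r$ time units, then to $v_{r-1}$ for $c_{r-1}\Delta_{r-1}$ time units, and so on down to $v_2$. Afterwards send flow to $v_1$ forever. The entry $c_1$ does not affect the schedule.

Let $C_m=\{c\in\mathbb N_0^r:\sum_jc_j=m\}$. For $m\ge1$, let $f^m$ be the uniform average of the schedules $c\in C_m$, and let $f^0$ be the zero flow. Put

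$$\beta_m=\frac mr,\qquad\gamma_m=\frac m{m+r-1}.$$

If exactly the first $i_0$ lengths are infinite, we define the schedules as if these lengths equaled $\ell_{i_0+1}$, and we redirect the flow meant for $v_1,\dots,v_{i_0}$ to $v_{i_0+1}$. The redirection does not change $F_i$ for $i>i_0$.

**Example 3.1.** Let $r=m=2$ and $(\ell_1,\ell_2)=(1,0)$. The three schedules switch from $v_2$ to $v_1$ at times 0, 1 and 2. They deliver nothing during $[0,1)$, $[1,2)$ and $[2,3)$, respectively. Their average therefore delivers at rate at least $2/3$ at all times, and it sends only one unit to $v_2$. Hence $F_2(3t/2)\ge t=M_2(t)$ and $F_1(3t/2)\ge(t-1)^+=M_1(t)$.

**Lemma 3.2.** *On any star, $f^m$ satisfies $F_i(\theta)\ge\gamma_m\theta-\beta_m\ell_i$ for all $\theta\ge0$ and all $i$ with $\ell_i<\infty$.*

*Proof.* We may assume that $m\ge1$ and that all lengths are finite. Under schedule $c$, arrivals at $v_j$ begin at time

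$$B_j(c)=\ell_j+\sum_{l>j}c_l\Delta_l=\ell_r+\sum_{l>j}(c_l+1)\Delta_l .$$

They fill the interval $J_j(c)=[B_j(c),B_j(c)+c_j\Delta_j)$ if $j\ge2$, and $J_1(c)=[B_1(c),\infty)$ if $j=1$. For fixed $c$, these intervals are pairwise disjoint.

Fix $\theta\ge\ell_r$ and take $c'\in C_{m-1}$. With $B_0=\infty$, the intervals $[B_j(c'),B_{j-1}(c'))$ for $j=1,\dots,r$ partition $[\ell_r,\infty)$. Let $j$ be the index of the one containing $\theta$, and obtain $c\in C_m$ by increasing $c'_j$ by one. Then

$$J_j(c)=[B_j(c'),B_{j-1}(c')),$$

so schedule $c$ is delivering at time $\theta$. The map $c'\mapsto c$ is injective, because $j$ can be recovered as the unique index with $\theta\in J_j(c)$. Thus the total arrival rate of $f^m$ at time $\theta$ is at least

$$\frac{|C_{m-1}|}{|C_m|}=\binom{m+r-2}{r-1}\Big/\binom{m+r-1}{r-1}=\gamma_m .$$

Consequently $F_r(\theta)\ge\gamma_m(\theta-\ell_r)$ for all $\theta\ge0$.

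By symmetry, each entry $c_j$ has mean $\beta_m$ on $C_m$. The total amount ever sent to $v_{i+1},\dots,v_r$ is therefore $\beta_m(\ell_i-\ell_r)$. Since $\gamma_m\le\beta_m$, we obtain

$$F_i(\theta)\ge\gamma_m(\theta-\ell_r)-\beta_m(\ell_i-\ell_r)\ge\gamma_m\theta-\beta_m\ell_i .\qquad ∎$$

**Lemma 3.3.** *If $p_1\ge\dots\ge p_r\ge0$, then the function $o$ of $N$ satisfies*

$$o(p)\ge\sum_\nu\omega_\nu\max_i\,(p_i-\ell_i^\nu)^+ .$$

*Proof.* Let $\varphi(\sigma)=o(p_1-\sigma,\dots,p_r-\sigma)$. By (2), $\varphi$ is convex and piecewise linear, and it vanishes for $\sigma\ge p_1$. Away from its breakpoints, $-\varphi'(\sigma)=|x|$ for any optimal $x$.

If $t<p_i-\sigma$, then $p_j-\sigma>t$ for every $j\le i$. Lemma 3.1 then gives $|x|\ge g_i(t)$, provided that $t$ is not a breakpoint of $M_i$. Letting $t$ increase to $p_i-\sigma$, we get $-\varphi'(\sigma)\ge\max_ig_i(p_i-\sigma)$ for all but finitely many $\sigma$. Hence

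$$o(p)=\varphi(0)\ge\int_0^\infty\max_ig_i(p_i-\sigma)\,d\sigma .$$

The integrand exceeds $\kappa$ exactly when $\sigma\le\max_i(p_i-\ell_i(\kappa))$. Integrating over the levels $\kappa$ gives the claim. ∎

**Lemma 3.4 (Comparison).** *For every flow $f^*$ on $N^*$ there is a flow $f$ on $N$ with $F_i(\theta)\ge F_i^*(\theta)$ for all $i$ and all $\theta\ge0$.*

*Proof.* By compactness, it suffices to treat the multiples of a step $\delta$ up to a horizon $H$. Take the corresponding time-expanded network of $N$, in which step $l$ stands for $[(l-1)\delta,l\delta)$. For each $j$ and $l$, add a vertex $(j,l)$ with demand $E_j^*(l\delta)-E_j^*((l-1)\delta)$. Whenever $j'\le j$ and $l'\le l$, join the copy of $v_{j'}$ in step $l'$ to $(j,l)$ by an uncapacitated arc. Thus a demand can be served only by evacuees admitted no later and at a terminal of no lower priority. A static flow meeting all demands therefore gives the required inequalities.

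By the max-flow min-cut theorem, it suffices to show that the demand of each set $Z$ of new vertices is at most the maximum flow into $Z$. Put

$$p_j=\max\{l\delta:\ (j'',l)\in Z\text{ for some }j''\ge j\},\qquad\max\emptyset=0 .$$

Then $p_1\ge\dots\ge p_r$, and the maximum flow into $Z$ is $o(p)$. The demand of $Z$ is at most $\sum_jE_j^*(p_j)$. By (5), applied to each star, and by Lemma 3.3,

$$\sum_jE_j^*(p_j)\le\sum_\nu\omega_\nu\max_j\,(p_j-\ell_j^\nu)^+\le o(p).\qquad ∎$$

Let $N_r$ be the star with lengths $\ell_j=r-j$.

**Lemma 3.5.** *Let $n=\lfloor r\beta\rfloor$. Suppose that a flow on $N_r$ satisfies*

$$F_i(q)\ge\beta\big(q/\alpha-(r-i)\big)$$

*for all $i$ and all integers $1\le q\le n+r-1$. Then $\alpha\ge\alpha_r(\beta)$.*

*Proof.* Put $i_q=\min\{r,n+r-q\}$ and $W=\sum_{q=1}^{n+r-1}F_{i_q}(q)$. Since $r-i_q=(q-n)^+$, the hypothesis gives

$$W\ge\beta\left(\frac{(n+r)(n+r-1)}{2\alpha}-\frac{r(r-1)}2\right).$$

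The term $E_j(q)$ occurs in $W$ exactly when $q\le\ell_j+n$, and it vanishes when $q\le\ell_j$. By (5),

$$W=\sum_{z=1}^n\sum_{j=1}^rE_j(\ell_j+z)\le\sum_{z=1}^nz=\frac{n(n+1)}2 .$$

Comparing the two bounds gives the claim. ∎

**Theorem 3.1.** *Let $0<\beta\le1$. Every network with one source and $r$ prioritized terminals of sufficient capacity has an $(\alpha_r(\beta),\beta)$-LexEAF. The UPL network $N_r$ has no $(\alpha,\beta)$-LexEAF with $\alpha<\alpha_r(\beta)$.*

*In particular, the optimal delay factor without loss of value is $2-1/r$, and the optimal value fraction without delay is $1/r$.*

*Proof.* Let $n=\lfloor r\beta\rfloor$. Choose the convex combination $(\beta,\gamma)$ of $(\beta_n,\gamma_n)$ and $(\beta_{n+1},\gamma_{n+1})$ whose first coordinate is $\beta$. Substitution shows that both points, and hence their combination, satisfy the linear equation

$$\gamma\,(n+r)(n+r-1)=n(n+1)+\beta\,r(r-1).$$

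Thus $\alpha:=\beta/\gamma$ equals $\alpha_r(\beta)$.

On each star take the same convex combination of $f^n$ and $f^{n+1}$. By Lemma 3.2 and nonnegativity, it satisfies $F_i(\alpha t)\ge\beta(t-\ell_i)^+$. Add these flows with weights $\omega_\nu$. By (6), the resulting flow on $N^*$ has $F_i^*(\alpha t)\ge\beta M_i(t)$. Lemma 3.4 transfers these inequalities to $N$.

On $N_r$ we have $M_i(t)=(t-(r-i))^+$, so Lemma 3.5 gives the lower bound. Finally, $\gamma_m=\beta_m$ for $m\le1$ and $\gamma_m<\beta_m$ for $m\ge2$. Hence $\alpha_r(\beta)=1$ exactly when $\beta\le1/r$. ∎

**Remark 3.1.** The lower bound persists on UPL-TTSP networks with positive transit times. For a large integer $K$, give all arcs of $N_r$ capacity $K$, and set $\tau(s,w)=1$ and $\tau(w,v_j)=1+K(r-j)$. For $j\ge2$, add an arc $(v_j,v_1)$ of capacity 1 and transit time $K(j-1)$. The result is a UPL-TTSP network with sink $v_1$.

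Repeat the proof of Lemma 3.5 at the times $Kq$. For fixed $r$, both bounds on $W$ are multiplied by $K^2$, up to errors $O(K)$. So every $\alpha<\alpha_r(\beta)$ fails for large $K$. This remains true if evacuees may wait and may leave a terminal after being counted, as in [3], because only $O(K)$ units can use the added arcs by time $2rK$.

**Remark 3.2.** For each finite horizon, the factor 2 is attained by an integral flow in discrete time. On each star use only the schedule $c=(1,\dots,1)$. It delivers during the first half of each interval $[B_j(c),B_{j-1}(c))$ with $j\ge2$, and at all later times. Therefore

$$F_i(\theta)\ge(\theta-\ell_r)/2-(\ell_i-\ell_r)\ge\theta/2-\ell_i .$$

With $\delta=1$, the demands in the proof of Lemma 3.4 are then integers, so an integral flow meets them.

## 4. Earliest arrival flow problem with capacitated terminals

Fix $0\le h<r$. The terminals $v_1\succ\dots\succ v_h$ keep their priorities and have capacities $k_j=\infty$. The remaining terminals share the lowest priority and have arbitrary capacities $k_j\in\mathbb N\cup\{\infty\}$. A flow is *admissible* if $E_j(t)\le k_j$ for all $j$ and $t$.

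Let $\overline M(t)$ be the maximum of $F_r(t)$ over admissible flows. This function is continuous, since arrival rates are bounded. The symbol $M_i$ still denotes the optimum when terminal capacities are ignored. We seek an admissible flow with

$$F_i(\alpha t)\ge M_i(t)\quad(i\le h),\qquad F_r(\alpha t)\ge\overline M(t). \tag{7}$$

For $h=0$ and finite capacities, this is time approximation of an earliest arrival transshipment with one source and $r$ sinks. For $h=1$, it describes one safe destination together with equally ranked intermediate shelters. For $h=r-1$ and $k_r=\infty$, it is condition (1) with $\beta=1$.

**Theorem 4.1.** *Every network in this setting has an admissible flow satisfying (7) for all $t\ge0$ with $\alpha=2-1/r$. For each $r$ and $h$, no smaller factor holds for all networks.*

*Proof.* Let $\alpha=2-1/r$. By compactness, it suffices to satisfy (7) on a finite set $Q$ of positive rational times. Use a time-expanded network with horizon $H=\alpha\max Q$ whose step divides 1 and every $\alpha t$ with $t\in Q$. Its flows, with terminal capacities ignored, form a polytope $\mathcal P$.

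Suppose that no flow in $\mathcal P$ is admissible and satisfies (7) on $Q$. By Farkas' lemma there are multipliers $\mu_{it},\lambda_t,y_j\ge0$, with $y_j=0$ whenever $k_j=\infty$, such that every flow in $\mathcal P$ satisfies

$$\sum_{i\le h}\sum_{t\in Q}\mu_{it}\big(F_i(\alpha t)-M_i(t)\big)+R<\sum_{t\in Q}\lambda_t\overline M(t)-\sum_jy_jk_j. \tag{8}$$

Here $R=\sum_{t\in Q}\lambda_tF_r(\alpha t)-\sum_jy_jE_j(H)$, and $0\cdot\infty=0$.

Renumber the terminals of lowest priority so that $y_1\le\dots\le y_r$. This is possible because $y_1=\dots=y_h=0$. Apply Theorem 3.1 to this order and discretize. We obtain $\hat f\in\mathcal P$ with $\hat F_i(\alpha t)\ge M_i(t)$ for all $i\le r$ and $t\in Q$.

Let $\Lambda(\theta)$ be the sum of the $\lambda_t$ with $\alpha t\ge\theta$. This function is constant in the interior of each step. A unit admitted at $v_j$ at time $\theta$ contributes $\Lambda(\theta)-y_j$ to $R$. Take a path decomposition of $\hat f$ and delete all paths with negative contribution. No path to $v_1,\dots,v_h$ is deleted, so the double sum in (8) is nonnegative for the resulting flow. For this flow,

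$$R=\sum_j\int_0^H(\Lambda(\theta)-y_j)^+\,d\hat E_j(\theta).$$

For $0\le\sigma<\Lambda(0)$, put

$$t_\sigma=\max\{t\in Q:\Lambda(\alpha t)>\sigma\},\qquad i_\sigma=|\{j:y_j\le\sigma\}| .$$

Then $\Lambda(\theta)>\sigma$ exactly when $\theta\le\alpha t_\sigma$, and the set $\{\sigma:t_\sigma=t\}$ has length $\lambda_t$. Also, $(\Lambda(\theta)-y_j)^+$ is the length of $\{\sigma:y_j\le\sigma<\Lambda(\theta)\}$. Changing the order of integration gives

$$R=\int_0^{\Lambda(0)}\hat F_{i_\sigma}(\alpha t_\sigma)\,d\sigma\ge\int_0^{\Lambda(0)}M_{i_\sigma}(t_\sigma)\,d\sigma .$$

For every $0\le i\le r$ we have $\overline M(t)\le M_i(t)+\sum_{j>i}k_j$. Therefore

$$R\ge\int_0^{\Lambda(0)}\Big(\overline M(t_\sigma)-\sum_{j:\,y_j>\sigma}k_j\Big)d\sigma\ge\sum_{t\in Q}\lambda_t\overline M(t)-\sum_jy_jk_j .$$

This contradicts (8) and proves the upper bound.

For the lower bound, take $N_r$ with $k_j=1$ for $j>\max\{h,1\}$. If $h=0$, also put $k_1=r$. For a horizon $t\le2r-1$, send each evacuee to the farthest terminal that can be reached by time $t$. Each $v_j$ with $j\ge2$ receives at most one unit, and $v_1$ receives at most $r$ units. Hence $\overline M(t)=t$.

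Now let an admissible flow satisfy (7) with some $\alpha\ge1$, and let $q\le2r-1$. For $i\le h$, (7) gives $F_i(q)\ge q/\alpha-(r-i)$ directly. For $i>h$, the capacities give

$$F_i(q)\ge F_r(q)-(r-i)\ge q/\alpha-(r-i).$$

Lemma 3.5 with $\beta=1$ yields $\alpha\ge2-1/r$. ∎

The comparison network and the averaged schedules can be exponentially large. Once existence is known, however, neither has to be computed. We use the following results on transshipments from one source [11]; see also [16]. Let $O(Z)$ be the maximum amount that can reach a set $Z$ of sinks by time $H$. The function $O$ is submodular and can be evaluated by one minimum cost flow computation. By Klinz's criterion, demands $b\ge0$ can be met by time $H$ if and only if $b(Z)\le O(Z)$ for all $Z$. In that case a flow meeting them without waiting can be found in polynomial time.

**Algorithm 1.** Approximate LexEAF algorithm for general network

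1. Given $N$, $h$, the capacities $k_j$, and positive integers $T$ and $1/\varepsilon$, put $\alpha=2-1/r$ and $t_l=(1+\varepsilon)^l$ for $l=0,\dots,L$. Here $L$ is the least index with $t_L\ge T$. Let $H=\alpha t_L$.
2. For each $j$ and $l$, join $v_j$ to a new sink $z_{jl}$ by an arc of transit time $H-\alpha t_l$ and capacity $\sum_au(a)$.
3. Find demands $b_{jl}\ge0$ for these sinks that satisfy Klinz's criterion and, for all $j$, $l$ and $i\le h$,
$$\sum_{l'}b_{jl'}\le k_j,\qquad\sum_{j'\le i,\ l'\le l}b_{j'l'}\ge M_i(t_l),\qquad\sum_{j'\le r,\ l'\le l}b_{j'l'}\ge\overline M(t_l).$$
4. Compute a flow meeting these demands by time $H$. Admit at $v_j$ all flow that enters an arc $(v_j,z_{jl})$.

**Theorem 4.2.** *Suppose that all transit times are positive integers. Algorithm 1 returns an admissible flow satisfying (7) for $0\le t\le T$ with factor $(1+\varepsilon)(2-1/r)$. Its running time is polynomial in the input size and $1/\varepsilon$. In particular, $\varepsilon=1/(2r-1)$ gives the factor 2 in polynomial time.*

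*Proof.* Step 3 is feasible: take the flow of Theorem 4.1 and put $b_{jl}=E_j(\alpha t_l)-E_j(\alpha t_{l-1})$, with $t_{-1}=0$. There are $O(r\varepsilon^{-1}\log(2T))$ variables, and all numbers have polynomial size. Klinz's inequalities can be separated by submodular function minimization, so the ellipsoid method performs Step 3 in polynomial time [9]. The same method computes $\overline M(t_l)$, and (3) gives $M_i(t_l)$.

Flow that reaches $z_{jl}$ by time $H$ is admitted at $v_j$ by time $\alpha t_l$. So the output is admissible and satisfies (7) at every $t_l$. For $t\le1$, the right sides of (7) vanish. For $1<t\le T$, choose $t_l\in[t,(1+\varepsilon)t]$ and use monotonicity in time. ∎

## 5. Lexicographic earliest arrival flow problem on UPL network

We return to terminals of sufficient capacity. We take the UPL property in the form that there are labels $\ell(v)\ge0$ with $\ell(s)=0$ and $\tau(v,w)=\ell(w)-\ell(v)$ for every arc. As in [10], a flow then amounts to one static flow $x^\theta$ for each departure time $\theta\ge0$, namely $x^\theta(v,w)=f_{(v,w)}(\theta+\ell(v))$.

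Put $S_i=\{v_1,\dots,v_i\}$ and $D_\theta=\{v\in S:\ell(v)\le\theta\}$. For $X\subseteq S$, let $x(X)$ be the amount that a static flow $x$ absorbs in $X$, and let $\rho(X)$ be its maximum. The function $\rho$ is submodular [13]. Since the static flows $x^\theta$ can be chosen independently,

$$F_i(t)=\int_0^tx^\theta(S_i\cap D_{t-\theta})\,d\theta,\qquad M_i(t)=\int_0^t\rho(S_i\cap D_\theta)\,d\theta. \tag{9}$$

**Algorithm 2.** Approximate LexEAF algorithm for UPL network

1. For each of the at most $r$ distinct nonempty sets $D_\theta$, compute an integral lexicographically maximum static flow into $D_\theta$.
2. At each departure time $\theta$, send the static flow computed for $D_\theta$. Send nothing while $D_\theta$ is empty.

**Theorem 5.1.** *On a UPL network with sufficient terminal capacities, Algorithm 2 runs in strongly polynomial time and yields a $(2,1)$-LexEAF. Moreover, each terminal receives by time $2t$ at least its amount in a LexMDF for horizon $t$.*

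*Proof.* The algorithm needs at most $r^2$ maximum flow computations. The flow $x^\theta$ absorbs $\rho(S_j\cap D_\theta)-\rho(S_{j-1}\cap D_\theta)$ at $v_j$ [13, 14], and all of it arrives by time $2\theta$. Integrating over $\theta\le t$ and using (9) gives $E_j(2t)\ge M_j(t)-M_{j-1}(t)$. Summing over $j\le i$ gives (1). ∎

The last result supplies the hypothesis that fails in Example 2.1.

**Theorem 5.2.** *Let $x$ be a lexicographically maximum static flow into $S$ on a UPL network with sufficient terminal capacities. A LexEAF for all $t\ge0$ exists if and only if*

$$x(D_{\ell(v)})=\rho(D_{\ell(v)})\qquad\text{for every }v\in S .$$

*In that case, sending $x$ at all departure times gives one.*

*Proof.* Call $X$ tight for $x$ if $x(X)=\rho(X)$. By submodularity, intersections of tight sets are tight. Every $S_i$ is tight. If the condition holds, then so is every $S_i\cap D_\theta$, and (9) shows that repeating $x$ is a LexEAF.

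Conversely, let the static flows $x^\theta$ form a LexEAF. By (9), for each $t$ and almost every $\theta\le t$, all sets $S_i\cap D_{t-\theta}$ are tight for $x^\theta$. Choose $\theta$ outside the exceptional null sets of all rational $t$. Since $\eta\mapsto D_\eta$ is a right continuous step function, every set $S_i\cap D_\eta$ is tight for this $x^\theta$. Taking $\eta$ large shows that $x^\theta$ and $x$ absorb the same amount at each terminal. Taking $i=r$ gives the condition. ∎

## 6. Conclusions

With one source and $r$ prioritized destinations of sufficient capacity, not knowing the deadline costs a factor of exactly $2-1/r$ in time in the worst case, for fractional flows. Formula (4) gives the full trade-off with flow value. UPL networks already contain the worst case, since every network does at least as well as a union of UPL stars with the same optimal values. The same factor is optimal when the destinations of lowest priority have finite capacities, which includes earliest arrival transshipments from one source.

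Our upper bounds do not cover finite capacities above the lowest priority level. We also leave open whether the factor $2-1/r$ itself can be attained in polynomial time, and whether the guarantee of Theorem 5.1 for each single terminal extends to general networks.
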